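\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\title{Decision problems behind \\ the $\gamma$-power divergence of Q-functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\gamma$-power divergence between Q-functions, suitably scaled, tends to the regret of a treatment policy as $\gamma\to\infty$.
This paper determines which regrets it measures at a finite power index.
Consider decision problems on $m$ treatments in which each option is a weighted lottery over at most $k\le m-2$ of them.
We show that the divergence is an average of the regrets of such problems if and only if $\gamma\ge-k/(k+1)$, and we give the average explicitly.
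Below this threshold, a Q-function that decides at least as well as another in every such problem can have the larger divergence.
For $\gamma>-1$ the worst ratio of the two divergences has the sharp order $m^{1/(1+\gamma)-k-1}$, and it equals $(m-1)^{1/(1+\gamma)-2}$ when $k=1$.
For $\gamma\le-1$, which includes the geometric-mean and harmonic-mean divergences, the ratio is unbounded.
With three or more treatments, the minimum $\gamma$-power divergence method is protected against dominated solutions under misspecification exactly when $\gamma\ge-1/2$.
\end{abstract}

\newpage
\section{Introduction}\label{sec1}

Information geometry supplies statistics and machine learning with large families of divergences, cf. Amari \cite{amari}.
Under a correct model, the members of a family estimate the same object and are compared by their variances.
Under an incorrect model, each member has its own notion of the best approximation.
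If the fitted model is to be used for decisions, this notion should have something to do with their quality.

Dynamic treatment regimes are a clear instance, because a Q-function is estimated in order to choose a treatment, cf. Chakraborty \& Moodie \cite{cm}.
Eguchi \cite{eguchi} calls two Q-functions policy-equivalent if their ratio depends on the covariate alone.
He transfers the $\gamma$-power divergence $D_\gamma$, cf. Fujisawa \& Eguchi \cite{fe}, to Q-functions and proves that it vanishes exactly on equivalent pairs.
The resulting estimator needs no model for the baseline.
He also shows that $\gamma D_\gamma$ tends to the regret as $\gamma\to\infty$, and connects $\gamma=-1$ and $\gamma=-2$ with geometric and harmonic means.
His experiments favor negative indices, and the reported one uses $\gamma=-1.5$.

We ask whether $D_\gamma$ is still a regret when $\gamma$ is finite, and if so, for which decisions.
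In particular, suppose that one Q-function gives at least as good a policy as another, however the outcomes of the treatments are weighted.
Must $D_\gamma$ respect this order?

The answer depends on the number $k$ of treatments that one option may involve.
Let $\Lambda_k(\gamma,m)$ be the worst ratio of the divergence of the better Q-function to that of the worse one, with $m$ treatments.
Our main result is that, for $1\le k\le m-2$,
\begin{equation}\label{summary}
\Lambda_k(\gamma,m)\quad
\begin{cases}
\ =1 & \text{if }\gamma\ge-\frac{k}{k+1},\\[1mm]
\ >1,\text{ and of order } m^{\frac1{1+\gamma}-k-1} & \text{if }-1<\gamma<-\frac{k}{k+1},\\[1mm]
\ =\infty & \text{if }\gamma\le-1.
\end{cases}
\end{equation}
In the first case $D_\gamma$ is an explicit average of regrets for shortlisting at most $k$ treatments.
Thus the indices $\gamma\ge-1/2$ evaluate the choice of one treatment, those in $[-2/3,-1/2)$ need shortlists of two, those in $[-3/4,-2/3)$ need shortlists of three, and so on.
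For $\gamma\le-1$ the divergence evaluates the choice of the one treatment to discard.

Such averages are classical for two alternatives, cf. Schervish \cite{schervish}.
For more alternatives they are available for the logarithmic score, cf. Br\"ummer \cite{brummer}, and, through extreme value distributions, for $\gamma>0$ and $\gamma<-1$.
To our knowledge, the thresholds for $k\ge2$, the corresponding representations and the size of $\Lambda_k$ are new.

Section \ref{sec2} defines menus, regrets and the distortion $\Lambda_k$.
Section \ref{sec3} represents $D_\gamma$ as an average regret, and Section \ref{sec4} completes the proof of \eqref{summary}.
Section \ref{sec5} draws the consequences for the estimator.
Section \ref{sec6} compares the results with earlier work on scoring rules and discrete choice.
A numerical example is given in Section \ref{sec7}, and remaining problems in Section \ref{sec8}.

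\section{Framework}\label{sec2}

We consider one stage with a covariate $X$, a treatment $A\in\A=\{1,\dots,m\}$, $m\ge2$, and a nonnegative outcome $Y$.
For a given stage of a longer regime, $X$ is replaced by the history.
A Q-function is a measurable map $x\mapsto Q(x)=(Q(x,a))_{a\in\A}\in(0,\infty)^m$, and the true one is $Q_0(x,a)=\E[Y|X=x,A=a]$.
We write $Q_1\sim Q_0$ if $Q_1(X)$ and $Q_0(X)$ are almost surely proportional.
The unit vectors are $e_a$, and $\one$ is the vector of ones.
The symbol $|\cdot|$ denotes the size of a set or the coordinate sum of a nonnegative vector, and $(s)_i=s(s-1)\cdots(s-i+1)$ with $(s)_0=1$.

For $q\in(0,\infty)^m$ and $\gamma\neq-1$ we use throughout the notation
\[
\alpha=\frac1{1+\gamma},\qquad s=\alpha-2,\qquad u_a=q_a^{1+\gamma},\qquad u_{ab}=u_a+u_b,\qquad U=\sum_{a\in\A}u_a .
\]
Note that $\gamma\ge-k/(k+1)$ means $0<\alpha\le k+1$.
Put $F_\gamma(q)=U^\alpha/\gamma$ for $\gamma\ne0,-1$, and
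\[
F_0(q)=\sum_a q_a\log\frac{q_a}{|q|},\qquad F_{-1}(q)=-\prod_a q_a^{1/m}.
\]
These functions are convex and homogeneous of degree one.
The $\gamma$-power divergence of \cite{eguchi} is
\[
D_\gamma(Q_0,Q_1)=\E\big[d_\gamma(Q_0(X),Q_1(X))\big],\qquad
d_\gamma(q,r)=F_\gamma(q)-\langle\nabla F_\gamma(r),q\rangle .
\]
The cases $\gamma=0$ and $\gamma=-1$ are the normalized Kullback--Leibler and geometric-mean divergences of that paper.

\begin{definition}
A menu of width $k$ is a finite ordered list $B$ of vectors $z\in[0,\infty)^m$, called options, each with at most $k$ nonzero entries.
Let $T_B(q)=\max_{z\in B}\langle z,q\rangle$, and let $z_B(q)$ be the first option attaining the maximum.
The regret of $Q_1$ for $B$ is
\[
R_B(Q_0,Q_1)=\E\big[\rho_B(Q_0(X),Q_1(X))\big],\qquad
\rho_B(q,r)=T_B(q)-\langle z_B(r),q\rangle .
\]
\end{definition}

The menu $(e_1,\dots,e_m)$ gives the ordinary regret.
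The menu $(z_1e_1,\dots,z_me_m)$ multiplies the outcome under treatment $a$ by $z_a$, as when survival time is adjusted for quality of life or benefit is divided by cost.
A general option $z\neq0$ is the lottery $z/|z|$ with the weight $|z|$.
The following fact explains why all weights should be considered together.

\begin{proposition}
$Q_1\sim Q_0$ if and only if $R_B(Q_0,Q_1)=0$ for every menu $B$ of width one.
\end{proposition}
\begin{proof}
Proportional vectors select the same option.
If $Q_1\not\sim Q_0$, there are $a,b\in\A$ and a rational $\theta>0$ such that
$Q_0(X,a)/Q_0(X,b)<\theta<Q_1(X,a)/Q_1(X,b)$ with positive probability.
Then the menu $(e_a,\theta e_b)$ has positive regret.
\end{proof}

\begin{definition}
Given $Q_0$ and the law of $X$, we say that $Q_1$ $k$-dominates $Q_2$ if $R_B(Q_0,Q_1)\le R_B(Q_0,Q_2)$ for every menu $B$ of width $k$.
The distortion $\Lambda_k(\gamma,m)\in[1,\infty]$ is the infimum of the constants $C$ such that
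\[
D_\gamma(Q_0,Q_1)\le C\,D_\gamma(Q_0,Q_2)
\]
for every law of $X$ and all $Q_0,Q_1,Q_2$ for which $Q_1$ $k$-dominates $Q_2$.
\end{definition}

An \emph{average regret of width $k$} is a function $\bar\rho=\int\rho_B\,\nu(dB)$, where $\nu$ is a $\sigma$-finite measure on the menus of width $k$.
For such a function and positive constants $c_1,c_2$, Tonelli's theorem gives
\begin{equation}\label{sandwich}
c_1d_\gamma\le\bar\rho\le c_2d_\gamma\quad\Longrightarrow\quad\Lambda_k(\gamma,m)\le c_2/c_1 .
\end{equation}

\section{$\gamma$-Power divergence as an average regret}\label{sec3}

We compare divergences through their curvature along a segment.
Given positive vectors $q,r$, let $q(t)=r+t(q-r)$ and $\delta_a(t)=(q_a-r_a)/q_a(t)$.
For a system $w=(w_{ab})_{a<b}$ of nonnegative functions on $(0,\infty)^m$, define
\[
{\cal I}[w](q,r)=\int_0^1(1-t)\sum_{a<b}w_{ab}(q(t))\{\delta_a(t)-\delta_b(t)\}^2\,dt .
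\]
By homogeneity the Hessian of $F_\gamma$ at $q$ annihilates $q$.
Hence Taylor's formula gives $d_\gamma={\cal I}[w]$ with $w_{ab}=-q_aq_b\,\partial_a\partial_bF_\gamma$.
For $\gamma\neq-1$, including $\gamma=0$, differentiation yields
\begin{equation}\label{weights}
d_\gamma={\cal I}[w],\qquad w_{ab}=u_au_bU^{s}.
\end{equation}

Let $\gamma\ne-1$, $S\subset\A$, $1\le j<|S|$ and $v\in(0,\infty)^S$.
The menu $B_{S,j}(v)$ lists the options $\sum_{a\in I}v_a^{-\alpha}e_a$ for $I\subset S$ with $|I|=j$.
It asks for a shortlist of the best $j$ treatments in $S$ under the weights $v_a^{-\alpha}$.
Let $V$ be uniform on the simplex $\{v\in(0,\infty)^S:|v|=1\}$, and put
\[
\bar\rho_{S,j}=\frac{|\alpha|}{(|S|-1)!}\,\E\big[\rho_{B_{S,j}(V)}\big].
\]
This is an average regret of width $j$.
We compute it by counting crossings, as in Crofton's formula.

\begin{lemma}\label{lem1}
We have $\bar\rho_{S,j}={\cal I}[w]$, where $w_{ab}=u_au_bK_{S\setminus\{a,b\},\,j-1}$ if $a,b\in S$, and $w_{ab}=0$ otherwise. Here
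\[
K_{I,l}=\int_{(0,\infty)^I}(u_{ab}+|\xi|)^{s-|I|}\;
\mathbb I\Big(\#\{c\in I:(u_c/\xi_c)^\alpha>1\}=l\Big)\,d\xi ,
\]
with $K_{\emptyset,0}=u_{ab}^{\,s}$.
\end{lemma}
\begin{proof}
Let $\ell=|S|$.
The regret is homogeneous of degree $-\alpha$ in $v$, so polar coordinates give
\begin{equation}\label{polar}
\bar\rho_{S,j}=|\alpha|\int_{(0,\infty)^S}\rho_{B_{S,j}(v)}\,|v|^{\alpha-\ell+1}e^{-|v|}\,dv .
\end{equation}
Fix $q,r$.
For almost every $v$, the lines $t\mapsto v_a^{-\alpha}q_a(t)$ on $[0,1]$ have distinct values at $t=0$, and no three of them meet.
The sum $\phi(t)$ of the highest $j$ lines is convex and piecewise linear.
The regret is $\phi(1)-\phi(0)-\phi'(0)$, which is the sum over the kinks $t\in(0,1)$ of $1-t$ times the jump of $\phi'$.
A kink occurs when two lines cross with exactly $j-1$ lines above them.

The lines $a$ and $b$ cross at $t$ if and only if $(v_a,v_b)=(\lambda u_a,\lambda u_b)$ for some $\lambda>0$, where $u$ is evaluated at $q(t)$.
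Their common height is then $\lambda^{-\alpha}$, and their slopes differ by $\lambda^{-\alpha}|\delta_a-\delta_b|$.
The function $\delta_a-\delta_b=(q_ar_b-q_br_a)/\{q_a(t)q_b(t)\}$ vanishes identically or nowhere.
In the first case there is no crossing for almost every $v$.
In the second case $(\lambda,t)\mapsto(v_a,v_b)$ is injective, with Jacobian $\lambda u_au_b|\delta_a-\delta_b|/|\alpha|$.

For the other $\ell-2$ coordinates put $v_c=\lambda\xi_c$.
The line $c$ is above the crossing if and only if $(u_c/\xi_c)^\alpha>1$.
After these substitutions in \eqref{polar}, the total power of $\lambda$ is $-\alpha+1+(\ell-2)+(\alpha-\ell+1)=0$.
The integral over $\lambda$ is therefore
\[
(u_{ab}+|\xi|)^{\alpha-\ell+1}\int_0^\infty e^{-\lambda(u_{ab}+|\xi|)}d\lambda=(u_{ab}+|\xi|)^{\alpha-\ell}.
\]
The remaining factor is $(1-t)u_au_b(\delta_a-\delta_b)^2$.
Integration over $\xi$ and $t$, and summation over the pairs, complete the proof.
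\end{proof}

\begin{theorem}\label{thm1}
The divergence $d_\gamma$ is an average regret of width $k$ whenever $\gamma\ge-k/(k+1)$, and of width $m-1$ for every real $\gamma$.
For $\gamma\neq-1$ the averages are as follows.
\begin{itemize}
\item[\rm(i)] If $\gamma>-1/2$, then
$d_\gamma=\dfrac{\Gamma(m-\alpha)}{\Gamma(2-\alpha)}\,\bar\rho_{\A,1}$.
If $\gamma<-1$, the same formula holds with $\bar\rho_{\A,m-1}$.
\item[\rm(ii)] If $\alpha\ge2$ is an integer, or if $\alpha\ge m-1$, then
\[
d_\gamma=\sum_{|S|\ge2}(s)_{|S|-2}\;\bar\rho_{S,|S|-1}.
\]
\item[\rm(iii)] If $j<\alpha<j+1$ for an integer $j$ with $2\le j\le m-2$, then
\[
d_\gamma=\sum_{2\le|S|\le j}(s)_{|S|-2}\;\bar\rho_{S,|S|-1}+\sum_{|S|>j}c_{|S|}\;\bar\rho_{S,j},
\]
where $c_\ell=(j-1)\,|(s)_{\ell-2}|\;{\rm Beta}(\ell-j,\,m-\ell+j-1)$ and ${\rm Beta}$ is Euler's beta function.
\end{itemize}
\end{theorem}
\begin{proof}
The three cases cover all $\gamma\neq-1$, and all the coefficients are nonnegative.
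If $\alpha$ is an integer in (ii), the terms with $|S|>\alpha$ vanish.
Hence the formulas imply the assertions on the width.
To prove them, fix $a<b$ and put $M=\A\setminus\{a,b\}$.
By \eqref{weights} and Lemma \ref{lem1}, it suffices to show that the corresponding combination of the $K_{I,l}$ equals $U^s$.

In (i) we have $s<0$, and in both cases the domain of integration is $\{\xi_c>u_c\text{ for all }c\in M\}$, up to a null set.
Successive integration gives $U^s\,\Gamma(-s)/\Gamma(m-2-s)$, as required.

For $\alpha>0$, the mixed difference of $\xi\mapsto(u_{ab}+|\xi|)^s$ over the box $\prod_{c\in I}[0,u_c]$ is $(s)_{|I|}K_{I,|I|}$.
Adding these differences gives
\begin{equation}\label{newton}
U^s=\sum_{I\subset M}(s)_{|I|}\,K_{I,|I|},
\end{equation}
which proves (ii).

In (iii) put $\kappa=j-1\ge1$, so that $\kappa-1<s<\kappa$.
The terms of \eqref{newton} with $|I|<\kappa$ give the first sum.
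The other terms alternate in sign, and we have to show that
\begin{equation}\label{resum}
\sum_{|I|\ge\kappa}(s)_{|I|}K_{I,|I|}=\sum_{|I|\ge\kappa}c_{|I|+2}\,K_{I,\kappa}.
\end{equation}
Let $N_\lambda\subset M$ be a random set containing each $c$ independently with probability $1-e^{-\lambda u_c}$.
For $|I|=i\ge\kappa$, the gamma integral for $(u_{ab}+|\xi|)^{s-i}$ gives
\[
K_{I,l}=\frac1{\Gamma(i-s)}\int_0^\infty\lambda^{-s-1}e^{-\lambda u_{ab}}\;\mathbb P(|N_\lambda\cap I|=l)\,d\lambda ,
\]
which is finite for $l\ge\kappa$.
Moreover $(s)_i=(-1)^{i-\kappa}C\,\Gamma(i-s)$ with $C=(s)_\kappa/\Gamma(\kappa-s)>0$.
Thus \eqref{resum} follows once we prove, for every fixed $N\subset M$,
\[
\sum_{i\ge\kappa}(-1)^{i-\kappa}\binom{|N|}{i}
=\sum_{I\subset M:\ |I\cap N|=\kappa}\kappa\,{\rm Beta}\big(|I|-\kappa+1,\ |M|-|I|+\kappa\big).
\]
Both sides vanish if $|N|<\kappa$.
Otherwise the left side is $\binom{|N|-1}{\kappa-1}$, and the right side is
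\begin{align*}
&\kappa\int_0^1\theta^{-\kappa}(1-\theta)^{\kappa-1}\sum_{I:\ |I\cap N|=\kappa}\theta^{|I|}(1-\theta)^{|M|-|I|}\,d\theta\\
&\qquad=\kappa\binom{|N|}{\kappa}\int_0^1(1-\theta)^{|N|-1}d\theta=\binom{|N|-1}{\kappa-1}.
\end{align*}

Finally, let $\gamma=-1$.
For $\xi$ in the hyperplane $\sum_a\xi_a=0$, consider the menu with the options $\sum_{a\ne c}\exp(\xi_a)e_a$, $c\in\A$.
Its regret is $\exp(\xi_c)q_c-\min_a\exp(\xi_a)q_a$, where $c=c(\xi)$ minimizes $\exp(\xi_c)r_c$.
The Lebesgue integral $\Phi(q)=\int\min_a\exp(\xi_a)q_a\,d\xi$ over the hyperplane is finite, because $\min_a\xi_a\le-\|\xi\|_\infty/(m-1)$.
Translation invariance gives $\Phi=-\Phi(\one)F_{-1}$.
The vector $\int\exp(\xi_{c(\xi)})e_{c(\xi)}\,d\xi$ is finite, since its inner product with $r$ is $\Phi(r)$.
It is a supergradient of $\Phi$ at $r$, and hence equals $\nabla\Phi(r)$.
The integral of the regret is therefore $\Phi(\one)\,d_{-1}(q,r)$.
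\end{proof}

As $\gamma\to\infty$, the random weights $V_a^{-\alpha}$ in (i) tend to one, and the total mass of the average is asymptotic to $1/\gamma$.
Thus (i) is a finite-$\gamma$ form of the limit in \cite[Theorem 2]{eguchi}.
At $\gamma=-1/2$, formula (ii) consists of comparisons between two treatments only.

\section{Distortion}\label{sec4}

We now show that the widths in Theorem \ref{thm1} cannot be reduced, even by using arbitrary menus, and we measure the size of the failure.

\subsection{Menus of width one}

\begin{theorem}\label{thm2}
If $m\ge3$ and $-1<\gamma<-1/2$, then $\Lambda_1(\gamma,m)=(m-1)^{\alpha-2}$.
\end{theorem}
\begin{proof}
Here $s>0$.
By Lemma \ref{lem1}, the average regret $\bar\rho=\sum_{|S|=2}\bar\rho_{S,1}$ has $w_{ab}=u_au_bu_{ab}^{\,s}$, so that $\bar\rho\le d_\gamma$.
For a reverse bound, fix $u$ and a nonconstant vector $\delta$.
Put $\bar\delta=\sum_au_a\delta_a/U$ and $W=\sum_au_a(\delta_a-\bar\delta)^2$.
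The numbers $\pi_{ab}=u_au_b(\delta_a-\delta_b)^2/(UW)$, $a<b$, add up to one.
Also,
\[
\frac{u_au_b}{u_{ab}}(\delta_a-\delta_b)^2=\min_{\theta}\{u_a(\delta_a-\theta)^2+u_b(\delta_b-\theta)^2\}.
\]
Taking $\theta=\bar\delta$ and summing over the pairs gives $\sum_{a<b}\pi_{ab}\,U/u_{ab}\le m-1$.
By Jensen's inequality, $\sum_{a<b}\pi_{ab}(u_{ab}/U)^s\ge(m-1)^{-s}$.
Hence $\bar\rho\ge(m-1)^{-s}d_\gamma$, and \eqref{sandwich} gives the upper bound.

For the lower bound, let $X$ be uniform on $\{1,\dots,m\}$ and let $0<\varepsilon<1$.
We define vectors $y^x$ indexed by the treatments $2,\dots,m$.
All entries of $y^1$ are one.
For $c\ge2$, the vector $y^c$ has the entry one at $c$ and $\varepsilon$ elsewhere.
They have the following property.
\begin{itemize}
\item[$(*)$] For each menu of width one there is $c\ge2$ such that, for all $\tau>0$, the vectors $(\tau,y^1)$ and $(\tau,y^c)$ select the same option, and this option vanishes outside $\{1,c\}$.
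\end{itemize}
Indeed, among the options with $z_1=0$, take the first with the largest $|z|$.
It is a multiple of some $e_c$ with $c\ge2$; if there is no such option, take any $c\ge2$.
The option selected at $(\tau,y^1)$ is either this one or a multiple of $e_1$.
Replacing $y^1$ by $y^c$ keeps its score and raises no other score, which proves $(*)$.

Let $Q_0(x)=(\tau_0,y^x)$.
Obtain $Q_1$ by changing $\tau_0$ to $\tau$ at $x=1$ only, and $Q_2$ by making this change at every $x\ge2$ only.
By $(*)$, the regret of $Q_1$ at $x=1$ equals that of $Q_2$ at $x=c$.
Thus $Q_1$ $1$-dominates $Q_2$.
On the other hand, with $h=\partial_1^2F_\gamma$,
\begin{equation}\label{onedim}
d_\gamma((\tau_0,y),(\tau,y))=\int_{\tau_0}^\tau(\sigma-\tau_0)\,h(\sigma,y)\,d\sigma ,
\end{equation}
where
\begin{equation}\label{h}
h(\tau,y)=\tau^{\gamma-1}Z\,(\tau^{1+\gamma}+Z)^{\alpha-2},\qquad Z=\sum_{c\ge2}y_c^{1+\gamma}.
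\end{equation}
As $\tau_0\to\tau$, the ratio $D_\gamma(Q_0,Q_1)/D_\gamma(Q_0,Q_2)$ tends to
\begin{equation}\label{theta}
\Theta_\varepsilon(\tau)=\frac{h(\tau,y^1)}{\sum_{c\ge2}h(\tau,y^c)},
\qquad\text{and}\qquad
\lim_{\varepsilon\to0}\Theta_\varepsilon(\tau)=\Big(\frac{\tau^{1+\gamma}+m-1}{\tau^{1+\gamma}+1}\Big)^{\alpha-2}.
\end{equation}
Letting $\tau\to0$ completes the proof.
\end{proof}

The construction shows the source of the distortion.
For a single choice, the cost of an error about treatment 1 depends only on its best competitor.
When $-1<\gamma<-1/2$, the divergence can charge more for this error in the presence of $m-1$ competitors than for $m-1$ such errors against one competitor each.

\subsection{Menus of general width}

Fix $\varepsilon>0$, and put $f_a=e_a+\varepsilon\one$ and $f_J=\sum_{a\in J}f_a$.
For a function $F$ define
\[
G_J(F)=\sum_{a\in J}F(f_a)-F(f_J).
\]
Then
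\begin{equation}\label{gap}
G_J(T_B)=\sum_{a\in J}\rho_B(f_a,f_J),\qquad G_J(F_\gamma)=\sum_{a\in J}d_\gamma(f_a,f_J).
\end{equation}
This is the loss from knowing that one treatment in $J$ is effective, but not which.
For $L\ge2$, let $\Delta_J^LF$ be the mixed difference of $F$ over $[1,2]^J$, with the other coordinates fixed at $L$.

\begin{lemma}\label{lem2}
Let $B$ be a menu of width $k<m$, and write $G_J=G_J(T_B)$. Then
\begin{equation}\label{helly}
G_\A\le\sum_{|J|=k+1}G_J .
\end{equation}
If $|J|=k+1$ and $2k\varepsilon L\le1$, then also
\begin{equation}\label{mixed}
|\Delta^L_JT_B|\le2^k\,(G_J+2\varepsilon L\,G_\A).
\end{equation}
\end{lemma}
\begin{proof}
Let $z^*$ be an option with the largest coordinate sum $\mu=|z^*|$.
Put $\eta_z=\varepsilon(\mu-|z|)\ge0$ for $z\in B$, and
\[
\zeta_a=T_B(f_a)-\varepsilon\mu=\max_{z\in B}(z_a-\eta_z)\ \ge\ z_a^* .
\]
By the definitions, and since $f_\A=(1+m\varepsilon)\one$,
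\begin{equation}\label{GJ}
G_J=\sum_{a\in J}\zeta_a-\max_{z\in B}\sum_{a\in J}(z_a-\eta_z)\ \ge\ \sum_{a\in J}\zeta_a-\mu,
\qquad G_\A=\sum_{a\in\A}\zeta_a-\mu .
\end{equation}
Choose a set $I$ of size $k$ containing the support of $z^*$, so that $\sum_{a\in I}\zeta_a\ge\mu$. Then
\[
\sum_{c\notin I}G_{I\cup\{c\}}\ge(m-k)\Big(\sum_{a\in I}\zeta_a-\mu\Big)+\sum_{c\notin I}\zeta_c\ge G_\A .
\]
Since every $G_J$ is nonnegative, \eqref{helly} follows.

If $|J|=k+1$, each option vanishes somewhere on $J$.
The first identity in \eqref{GJ} thus gives $G_J\ge\min_{a\in J}\zeta_a$.
Next, let $z$ be optimal at some $q\in[1,L]^m$, and put $P=\sum_a(z_a-z^*_a)_+$ and $P'=\sum_a(z^*_a-z_a)_+$.
From $\langle z-z^*,q\rangle\ge0$ we get $P'\le LP$.
Summing $(z_a-z_a^*)_+\le\zeta_a-z_a^*+\eta_z$ over the support of $z$ gives $P\le G_\A+k\eta_z$.
Consequently
\[
\eta_z=\varepsilon(P'-P)\le\varepsilon L(G_\A+k\eta_z),
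\]
so that $\eta_z\le2\varepsilon LG_\A$ and $z_a\le\zeta_a+2\varepsilon LG_\A$ for all $a$.
Take $a\in J$ with the smallest $\zeta_a$.
Whenever $q$ and $q+e_a$ lie in $[1,L]^m$, the option optimal at $q+e_a$ shows that
\[
0\le T_B(q+e_a)-T_B(q)\le G_J+2\varepsilon LG_\A .
\]
The mixed difference is a signed sum of $2^k$ such increments, which proves \eqref{mixed}.
\end{proof}

\begin{theorem}\label{thm3}
Let $1\le k\le m-2$.
If $\gamma\le-1$, then $\Lambda_k(\gamma,m)=\infty$.
If $-1<\gamma<-k/(k+1)$, then
\[
\frac{(k+1)!}{2(k+1)^\alpha}\;m^{\alpha-k-1}\ \le\ \Lambda_k(\gamma,m)\ \le\ e\,2^{\alpha-2}(k+1)^{k-1}\;m^{\alpha-k-1}.
\]
\end{theorem}
\begin{proof}
Let $X$ be uniform on the pairs $(J,a)$ with $a\in J$, where $|J|=k+1$ or $J=\A$.
Put $Q_0(J,a)=f_a$, and
\begin{equation}\label{example}
\big(Q_1(J,a),\,Q_2(J,a)\big)=
\begin{cases}(f_J,\ f_a)&\text{if }J=\A,\\ (f_a,\ f_J)&\text{if }|J|=k+1.\end{cases}
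\end{equation}
By \eqref{gap} and \eqref{helly}, $Q_1$ $k$-dominates $Q_2$. Hence
\[
\Lambda_k(\gamma,m)\ge G_\A(F_\gamma)\Big/\sum_{|J|=k+1}G_J(F_\gamma).
\]
Let $\varepsilon\to0$.
If $\gamma\le-1$, then $F_\gamma(q)\to0$ when $q$ stays bounded and one coordinate tends to zero.
Since $k+1<m$, the denominator tends to zero, while the numerator tends to $-F_\gamma(\one)>0$.
If $\alpha>k+1$, then $G_J(F_\gamma)\to(|J|^\alpha-|J|)/|\gamma|$, and the ratio tends to
\[
\frac{m^\alpha-m}{\binom m{k+1}\{(k+1)^\alpha-(k+1)\}}.
\]
The lower bound follows because $m^\alpha-m\ge m^\alpha/2$.

For the upper bound we may assume $k\ge2$, by Theorem \ref{thm2}.
We have $s>k-1$.
The average regret $\bar\rho=\sum_{2\le|S|\le k+1}\bar\rho_{S,|S|-1}$ has width $k$ and $w_{ab}=u_au_bW_{ab}$, where
\[
W_{ab}=\sum_{I\subset\A\setminus\{a,b\},\ |I|\le k-1}K_{I,|I|}.
\]
The integral $K_{I,|I|}$ is over the box $\prod_{c\in I}[0,u_c]$.
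Restricting it to $\xi_c\ge u_c/2$ for the lower estimate, we find
\begin{equation}\label{box}
2^{-s}\Big(u_{ab}+\sum_{c\in I}u_c\Big)^{s-|I|}\prod_{c\in I}u_c\ \le\ K_{I,|I|}\ \le\ U^{s-|I|}\prod_{c\in I}u_c .
\end{equation}
Since $\sum_{|I|=i}\prod_{c\in I}u_c\le U^i/i!$, we obtain $W_{ab}\le eU^s$.

For $(c_1,\dots,c_{k-1})\in\A^{k-1}$, let $I$ be the set of its entries other than $a$ and $b$.
The monomial $u_{c_1}^{s-k+2}u_{c_2}\cdots u_{c_{k-1}}$ has degree $s$, and each $u_c$ with $c\in I$ has an exponent of at least one in it.
By \eqref{box} it is at most $2^sK_{I,|I|}$.
At most $(k+1)^{k-1}$ tuples give the same $I$.
Summing over the tuples and using Jensen's inequality,
\[
2^s(k+1)^{k-1}W_{ab}\ \ge\ U^{k-2}\sum_{c\in\A}u_c^{s-k+2}\ \ge\ m^{-(\alpha-k-1)}U^s .
\]
The upper bound now follows from \eqref{weights} and \eqref{sandwich}.
\end{proof}

When $\gamma$ is close to the threshold, this lower bound exceeds one only for large $m$.
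The second inequality of Lemma \ref{lem2} shows that the threshold is exact already for $m=k+2$.

\begin{theorem}\label{thm4}
For $1\le k\le m-2$ the following are equivalent:
\begin{itemize}
\item[\rm(a)] $\gamma\ge-k/(k+1)$;
\item[\rm(b)] $d_\gamma$ is an average regret of width $k$;
\item[\rm(c)] $\Lambda_k(\gamma,m)=1$.
\end{itemize}
\end{theorem}
\begin{proof}
Theorem \ref{thm1} and \eqref{sandwich} give (a)$\Rightarrow$(b)$\Rightarrow$(c).
By Theorem \ref{thm3}, it remains to show that (c) fails when $\alpha>k+1$.
Fix $J$ of size $k+1$, let $L\ge2k$ and $\varepsilon=L^{-2}$, and put
\[
{\cal L}(F)=\Delta_J^LF+2^k\{G_J(F)+2L^{-1}G_\A(F)\}.
\]
By \eqref{mixed}, ${\cal L}(T_B)\ge0$ for every menu of width $k$.
As $L\to\infty$, the terms $G_J(F_\gamma)$ and $G_\A(F_\gamma)$ remain bounded, whereas
\[
\Delta^L_JF_\gamma=\frac{(\alpha)_{k+1}}{\gamma}\int_{[1,\,2^{1+\gamma}]^J}\big\{|\xi|+(m-k-1)L^{1+\gamma}\big\}^{\alpha-k-1}d\xi\ \longrightarrow\ -\infty .
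\]
Fix $L$ with ${\cal L}(F_\gamma)<0$.

Write ${\cal L}(F)=\sum_i\omega_iF(q^i)$ as a finite sum with positive vectors $q^i$ and nonzero coefficients $\omega_i$.
This functional vanishes on linear functions.
Let $X=i$ with probability proportional to $|\omega_i|$, and let $Q_0(i)=q^i$.
Take $(Q_1(i),Q_2(i))=(q^i,\one)$ if $\omega_i>0$, and $(\one,q^i)$ if $\omega_i<0$.
Then $R_B(Q_0,Q_2)-R_B(Q_0,Q_1)$ is a positive multiple of
\[
\sum_i\omega_i\,\rho_B(q^i,\one)={\cal L}(T_B)\ge0,
\]
so $Q_1$ $k$-dominates $Q_2$.
In the same way $D_\gamma(Q_0,Q_2)-D_\gamma(Q_0,Q_1)$ is a positive multiple of ${\cal L}(F_\gamma)<0$.
Therefore $\Lambda_k(\gamma,m)>1$.
\end{proof}

\section{Estimation under misspecification}\label{sec5}

Let $(X_i,A_i,Y_i)$, $i=1,\dots,n$, be a random sample with known treatment probabilities $p(a|x)>0$.
Consider the model $Q_\psi(x,a)=\exp\{g(x,a,\psi)\}$.
A baseline factor is omitted, since it changes neither the divergence nor any decision.
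The minimum $\gamma$-power divergence estimator ($\gamma$-MDE) $\hat\psi_\gamma$ of \cite{eguchi} minimizes
\[
L_\gamma(\psi)=-\frac1n\sum_{i=1}^n\frac{Y_i}{p(A_i|X_i)}\,\partial_{A_i}F_\gamma(Q_\psi(X_i)).
\]
Under integrability, the expectation of this loss is $D_\gamma(Q_0,Q_\psi)$ plus a constant, whether or not the model is correct.
For a menu $B$, the inverse probability weighted estimate of the value is
\[
\hat{\mathbb V}_B(\psi)=\frac1n\sum_{i=1}^n\frac{Y_i}{p(A_i|X_i)}\,\big\langle z_B(Q_\psi(X_i)),e_{A_i}\big\rangle .
\]

\begin{corollary}
If $d_\gamma=\int\rho_B\,\nu(dB)$ as in Theorem \ref{thm1}, then for every sample and all $\psi,\psi'$,
\[
L_\gamma(\psi)-L_\gamma(\psi')=\int\{\hat{\mathbb V}_B(\psi')-\hat{\mathbb V}_B(\psi)\}\,\nu(dB).
\]
\end{corollary}
\begin{proof}
Subtracting the representations of $d_\gamma(q,r)$ and $d_\gamma(q,r')$ gives the absolutely convergent integral
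\[
\langle\nabla F_\gamma(r')-\nabla F_\gamma(r),q\rangle=\int\langle z_B(r')-z_B(r),q\rangle\,\nu(dB).
\]
By linearity it extends from positive $q$ to $q=Y_ie_{A_i}/p(A_i|X_i)$.
\end{proof}

Thus the $\gamma$-MDE maximizes an average of the value criteria that underlie outcome weighted learning, cf. Zhao et al. \cite{zhao}.
We next show that the reversals of Section \ref{sec4} can affect the minimizer itself.

\begin{theorem}\label{thm5}
Let $m\ge3$.
\begin{itemize}
\item[\rm(i)] If $\gamma\ge-1/2$, then in every model, a Q-function that $1$-dominates a minimizer of $D_\gamma(Q_0,\cdot)$ is itself a minimizer.
\item[\rm(ii)] If $\gamma<-1/2$, there are a randomized trial, a model with $g$ affine in $\psi\in[-1,1]$, and a parameter $\psi^\circ$ with the following property.
The function $Q_{\psi^\circ}$ $1$-dominates every minimizer of $D_\gamma(Q_0,\cdot)$ in the model, and the ordinary value of its policy is larger by a factor of at least $3/2-1/m$.
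Almost surely, the same holds against $Q_{\hat\psi_\gamma}$ for all large $n$.
\end{itemize}
\end{theorem}
\begin{proof}
Part (i) follows from $\Lambda_1(\gamma,m)=1$.
For (ii), take $X$, $y^x$, $h=\partial_1^2F_\gamma$ and $\Theta_\varepsilon$ as in the proof of Theorem \ref{thm2}.
We can choose $\varepsilon,\eta\in(0,1)$ such that
\begin{equation}\label{choice}
\Theta_\varepsilon(\tau)>1+4\eta\qquad(1\le\tau\le e).
\end{equation}
For $\gamma>-1$ this follows from \eqref{theta}, where the convergence is uniform on $[1,e]$.
For $\gamma\le-1$ it follows because $h(\tau,y^c)\to0$ uniformly on $[1,e]$ as $\varepsilon\to0$, for $c\ge2$.
To see this, use \eqref{h} with $Z\to\infty$ and $\alpha<0$ if $\gamma<-1$, and $h=(m-1)(m\tau)^{-2}(\tau\prod_cy_c)^{1/m}$ if $\gamma=-1$.

Define
\[
Q_0(1)=(\tfrac12,\,y^1),\qquad Q_0(c)=(\tfrac32+2\eta,\,y^c)\quad(c\ge2),\qquad Q_\psi(x)=(e^\psi,y^x).
\]
Let $A$ be uniform and independent of $X$, and let $Y$ be any bounded nonnegative outcome with the conditional mean $Q_0$.
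Put $\tau=e^\psi$.
By \eqref{onedim} and \eqref{choice}, for $1\le\tau\le e$,
\[
m\,\frac{d}{d\tau}D_\gamma(Q_0,Q_\psi)=(\tau-\tfrac12)\,h(\tau,y^1)-(\tfrac32+2\eta-\tau)\sum_{c\ge2}h(\tau,y^c)>0 .
\]
Hence the minimum over $\psi\in[0,1]$ strictly exceeds the minimum over $[-1,1]$, and every minimizer is negative.
The loss $L_\gamma$ is a finite linear combination of fixed continuous functions of $\psi$, whose coefficients are sample means.
It converges uniformly with probability one, so $\hat\psi_\gamma<0$ for all large $n$.

It remains to compare $\psi^\circ=\log(1+\eta)$ with any $\psi<0$.
Fix a menu of width one, and let $\bar z$ be its largest coefficient on treatment 1.
The options with $z_1=0$ have model scores equal to their true payoffs.
Raising $\tau$ to $1+\eta$ can change the payoff at $x$ only by a switch from such an option to $\bar ze_1$, and the abandoned payoff is then at most $(1+\eta)\bar z$.
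A switch at $x\ge2$ therefore gains at least $(\frac12+\eta)\bar z$, while a switch at $x=1$ loses at most $(\frac12+\eta)\bar z$.
By $(*)$, a switch at $x=1$ is accompanied by one at some $x\ge2$.
This proves the dominance.

For the ordinary menu, every $\psi<0$ avoids treatment 1 and has the value one.
The parameter $\psi^\circ$ always selects treatment 1 and has the value
$\{\frac12+(m-1)(\frac32+2\eta)\}/m\ge\frac32-\frac1m$.
\end{proof}

\section{Scoring rules and discrete choice}\label{sec6}

On probability vectors, $d_\gamma$ with $\gamma>0$ is a multiple of the divergence of a pseudospherical score, cf. Gneiting \& Raftery \cite{gr}.
For two classes, Schervish \cite{schervish} represents proper scores as mixtures of elementary decision losses.
Ehm et al. \cite{ehm} use such mixtures to define dominance between forecasts, and our notion of dominance follows this idea.
For more classes there is no comparably simple family that generates all proper scores, cf. Williamson et al. \cite{wvr} and Kleinberg et al. \cite{klst}.
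One must therefore ask whether a given criterion is generated by a given class of decisions; see also Schneider et al. \cite{schneider}.
In convex geometry this is a question about Minkowski classes, cf. Molchanov \& Nagel \cite{mn}.

Theorem \ref{thm1}(i) is in substance known.
For $\gamma=0$ it is Br\"ummer's integral for the multiclass logarithmic score \cite[Section 7.4]{brummer}, cf. Ferrer \& Ramos \cite{fr}.
For $\gamma>0$ it is a form of the Fr\'echet representation of the $\ell_{1+\gamma}$ norm, cf. Molchanov \cite{molchanov}, and for $\gamma<-1$ it corresponds to the Weibull choice model, cf. Castillo et al. \cite{castillo}.
The argument for $\gamma=-1$ resembles Houthakker's aggregation of fixed-proportion technologies into a Cobb--Douglas function \cite{houthakker}.

Random utility theory tests for a representation by single choices through the alternating signs of mixed derivatives, cf. Anderson et al. \cite{apt} and Hofbauer \& Sandholm \cite{hs}.
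The number $-1/2$ can be anticipated from this test, because \eqref{weights} changes from decreasing to increasing in a third coordinate there.
The test does not determine the distortion.
Nor does it apply to $k\ge2$, where mixed differences of order three and higher can take either sign.
The positive resummation \eqref{resum} and the inequalities of Lemma \ref{lem2} take its place.

\section{Numerical example}\label{sec7}

We evaluate the construction \eqref{example} for $m=3$, $k=1$ and $\varepsilon=1/99$, with all vectors multiplied by 99.
There are nine equally likely covariate values.
At each of them, one treatment has the mean outcome 100 and the other two have the mean outcome 1.
The function $Q_1$ is correct at six values and does not distinguish the three treatments at the others.
The function $Q_2$ is correct at three values and narrows the choice to two treatments at the others.
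Table \ref{table1} is computed directly from \eqref{gap}.

\begin{table}[hbtp]
\caption{Ordinary regret and $\gamma$-power divergences from $Q_0$}\label{table1}
\centering
\vspace{2mm}
\begin{tabular}{cc|ccc|ccc}
\hline
 & Regret & $\gamma=1$ & $0$ & $-1/2$ & $-1$ & $-3/2$ & $-2$\\
\hline\hline
$Q_1$ & \bf 22 & \bf 13.71 & \bf 33.61 & \bf 108.00 & 9.79 & 0.79 & 1.81\\
$Q_2$ & 33 & 19.06 & 42.93 & 116.57 & \bf 6.01 & \bf 0.17 & \bf 0.15\\
\hline
\end{tabular}
\end{table}

By Lemma \ref{lem2}, no weighting of the treatments makes the policy of $Q_2$ better than that of $Q_1$.
Nevertheless, the last three indices prefer $Q_2$, and the harmonic-mean divergence does so by a factor above eleven.
Theorem \ref{thm1} explains the preference: $Q_2$ always identifies a treatment that can be discarded, and $Q_1$ does not.

\section{Discussion}\label{sec8}

The power index determines how many treatments the underlying decisions must be allowed to retain.
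By Theorems \ref{thm1} and \ref{thm4}, the smallest such number is one for $\gamma\ge-1/2$, is $\min\{m-1,\lceil-\gamma/(1+\gamma)\rceil\}$ for $-1<\gamma<-1/2$, and is $m-1$ for $\gamma\le-1$.
The distinction is invisible with two treatments.

These results do not conflict with the semiparametric consistency in \cite{eguchi}, which assumes that the policy component $g$ is correct.
They apply when $g$ is an approximation, or when fitted models are compared by their $\gamma$-power losses.
If a negative index is preferred for its variance, and one treatment is to be chosen out of three or more, then $-1/2$ is the smallest index that always respects dominance.
The lower bounds concern worst cases and do not say how often reversals occur in practice.

Two problems remain.
For $k\ge2$ we have determined the threshold and the order of the distortion, but not its exact value.
Our results also treat each stage separately, with its true Q-function fixed.
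It would be useful to know how the distortions combine when fitted Q-functions are passed backward through several stages.

\end{document}
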